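# Inclusive Representation of Cohesive Groups in Approval-Based Committee Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Justified representation (JR) asks that *one* voter in every cohesive group approves a committee member. Semi-Strong JR asks this of *all* of them, which suits diverse representation better but is not always possible. We study how much of it can be guaranteed on average. The *coverage* of a group is the fraction of its members who approve some committee member. For every approval election we compute, in polynomial time, a lottery over EJR+ committees under which the coverage of every cohesive group has expectation at least $1-1/e$ and harmonic mean at least $1/2$. Both constants are optimal. A single EJR+ committee attains the same bounds when the means are taken over all cohesive groups. We obtain a randomized $0.618$-approximation of the Cohesive Nash rule of Chingoma et al. (2026), with its score normalized as a geometric mean, and show that any constant ratio above $1-1/e\approx0.632$ is NP-hard. The positive results follow from one inequality for a new rule in which unrepresented voters earn compound interest.

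## 1 Introduction

A summary of a public deliberation is inclusive if the members of each sizeable community recognize some of their views in it. In approval-based committee voting, with $n$ voters and $k$ seats, such communities are modelled as *cohesive groups*: at least $n/k$ voters who approve a common candidate. JR is met as soon as one member of each group is represented. Semi-Strong JR (SSJR) requires every member to be represented, and some elections admit no such committee (Aziz et al. 2017).

Chingoma, Grossi, Lindeboom and Maly (2026) ask whether JR can be strengthened towards diversity, as it has been towards proportionality. We give a strengthening that is always satisfiable, is compatible with proportionality, and represents a constant fraction of a cohesive group on average.

**Group coverage: state of the art.** Chingoma et al. show that the number of fully represented groups has no constant-factor approximation under the Small Set Expansion Hypothesis. They also introduce the Cohesive Nash rule (CNASH), which maximizes the product, over all cohesive groups, of the number of represented members. It always satisfies JR, and it satisfies SSJR whenever that is possible. They prove it NP-hard and leave its approximation open.

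Tao, Zhang and Zhou (2024) study the least represented cohesive group. They show that greedy Chamberlin-Courant (CC) represents $n/k^2$ members of each group, which is a $1/k$ fraction of a group of size $n/k$. They also show that the optimum is NP-hard to approximate within $k^{-(1-\varepsilon)}$. Coverage of the electorate as a whole is better understood: EJR and EJR+ are compatible with $3/4$ of the optimal CC score (Elkind et al. 2022; Brill and Peters 2024).

Lotteries with both ex-ante and ex-post guarantees were studied by Aziz et al. (2023) and Suzuki and Vollen (2024). Their ex-ante axioms concern the selection probabilities of candidates, which do not determine how many members of a group are represented. The stable lotteries of Cheng et al. (2020) bound the expected size of a deviating coalition by its quota. For a group of exactly $n/k$ voters, this gives no constant coverage.

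### Our contribution

First, we introduce *Inclusive JR* (IJR), an axiom between SSJR and JR, together with an ex-ante version that protects each cohesive group separately. Both are satisfiable in every election, together with EJR+. An ex-ante IJR lottery can be computed in deterministic polynomial time, and an IJR committee in randomized polynomial time.

Second, we show that IJR gives the optimal constants for arithmetic and harmonic mean coverage. The harmonic mean is also the most egalitarian power mean for which any positive constant is possible. Table 1 summarizes the bounds.

Third, we approximate the normalized CNASH score within $2^{-\ln2}\approx0.6185$ by a randomized algorithm, and prove NP-hardness beyond $1-1/e\approx0.6321$. We do not close the gap between these two numbers.

| Mean of the coverage | Always attainable | Upper bound on any constant guarantee |
|---|---|---|
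| arithmetic | $1-1/e$ | $1-1/e$ |
| geometric | $2^{-\ln 2}$ | $1-1/e$ |
| harmonic | $1/2$ | $1/2$ |
| power mean with $p<-1$ | $0$ | $0$ |

*Table 1: Guarantees independent of $k$. The means are taken either over all cohesive groups for one committee, or over a lottery for each cohesive group. The positive bounds hold simultaneously.*

## 2 Preliminaries

An instance consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, an approval set $A(i)\subseteq C$ for each voter $i$, and a number $k\le m$. A *committee* is a set of $k$ candidates, and a *lottery* is a probability distribution over committees. We write $N_c=\{i:c\in A(i)\}$.

A group $S\subseteq N$ is *cohesive* if $|S|\ge n/k$ and $S\subseteq N_c$ for some $c$. The set of cohesive groups is $\mathrm{Coh}$, and we assume it is non-empty whenever we average over it. For $W\subseteq C$, let $U(W)=\{i:A(i)\cap W=\emptyset\}$ be the set of *uncovered* voters. The *coverage* of $S$ is
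$$\mathrm{cov}_W(S)=\frac{|S\setminus U(W)|}{|S|}.$$
A committee is *CC-optimal* if it minimizes $|U(W)|$.

**Definition 1 (JR and SSJR; Aziz et al. 2017).** A committee $W$ satisfies JR if $\mathrm{cov}_W(S)>0$ for all $S\in\mathrm{Coh}$. It satisfies SSJR if $\mathrm{cov}_W(S)=1$ for all $S\in\mathrm{Coh}$.

**Definition 2 (EJR+; Brill and Peters 2023).** A set $W$ satisfies EJR+ if, for all $c\notin W$ and integers $\ell\ge1$, fewer than $\ell n/k$ voters $i\in N_c$ have $|A(i)\cap W|<\ell$.

**Definition 3 (CNASH; Chingoma et al. 2026).** CNASH selects a committee maximizing $\mathrm{NASH}(W)=\prod_{S\in\mathrm{Coh}}|S\setminus U(W)|$.

As is usual for Nash welfare, approximation ratios refer to the *normalized* score $\mathrm{NASH}(W)^{1/|\mathrm{Coh}|}$.

There may be exponentially many cohesive groups, but $m$ numbers bound all their coverages. The *deficit* of a candidate $c$ is
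$$u_c(W)=\frac kn\,|N_c\cap U(W)|.$$
A committee satisfies JR exactly when all deficits are below $1$. Moreover,
$$1-\mathrm{cov}_W(S)\le u_c(W)\qquad\text{for every cohesive }S\subseteq N_c.\tag{1}$$

**Definition 4 (Funded set).** A set $W_0\subseteq C$ is *funded* if it covers at least $|W_0|\,n/k$ voters.

A funded set has at most $k$ members, and the empty set is funded. We use the following known fact. The Method of Equal Shares (Peters and Skowron 2020), without completion, computes in polynomial time a funded set that satisfies EJR+ (Brill and Peters 2023; 2024, Observation 1). Every committee containing that set also satisfies EJR+.

## 3 Inclusive JR

We measure the uncovered fraction $u$ of a group by the increasing penalty
$$
\varphi(u)=\begin{cases} e\,u & 0\le u\le 1/e,\\[2pt] 1/\ln(1/u) & 1/e\le u<1,\\[2pt] \infty & u\ge1.\end{cases}
$$
The penalty is linear while most of the group is represented, and diverges as the group approaches a JR violation.

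**Definition 5 (Inclusive JR).** A random variable $Z\in[0,1]$ is *inclusive* if $\mathbb E[\varphi(1-Z)]\le1$.

- A committee $W$ satisfies *IJR* if $\mathrm{cov}_W(S)$ is inclusive when $S$ is uniform on $\mathrm{Coh}$.
- A lottery satisfies *ex-ante IJR* if, for every fixed $S\in\mathrm{Coh}$, $\mathrm{cov}_W(S)$ is inclusive when $W$ is drawn from the lottery.

This one condition controls several familiar averages.

**Proposition 6.** *If $Z$ is inclusive, then*

1. $\mathbb E[Z]\ge1-1/e$;
2. $\exp\mathbb E[\ln Z]\ge2^{-\ln2}$;
3. $1/\mathbb E[1/Z]\ge1/2$;
4. $\Pr[Z\le\delta]\le\ln\frac1{1-\delta}$ *for* $0<\delta\le1-1/e$.

For example, an IJR committee represents more than a tenth of the members in over 89% of the cohesive groups. Neither proportionality nor the CC score gives such a guarantee.

**Proposition 7.** *SSJR implies IJR, and IJR implies JR. For every $k\ge4$ there is an instance whose unique CC-optimal committee satisfies EJR+ and has average coverage below $5/k$ over the cohesive groups.*

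## 4 The compound interest rule

Our rule takes a probability distribution $\mu$ on the candidates, which says how much weight each candidate's supporters receive. A seat costs $1$. Every uncovered voter starts with $k/n$ and earns continuously compounded interest. Her rate is the total weight of the candidates she approves. Once she is covered, she gives up her whole balance.

> **Algorithm 1: COMPOUND-INTEREST**
>
> **Input:** an instance, a funded set $W_0$, and a distribution $\mu$ on $C$.
>
> 1. Set $W=W_0$ and $t=0$. For each voter $i$, let $x_i=\sum_{c\in A(i)}\mu_c$ and $b_i(t)=\frac kn e^{tx_i}$.
> 2. While $|W|<k$:
>    - Find the earliest time $t'\ge t$ at which some $c$ has $\sum_{i\in N_c\cap U(W)}b_i(t')\ge1$. If there is none, leave the loop.
>    - Set $t=t'$ and add one such $c$ to $W$.
> 3. Fill the remaining seats arbitrarily and return $W$.

The use of a clock and bank accounts follows Phragmén's sequential rule (see Brill et al. 2017), in which all voters earn money at the same constant speed. Exponential weights are familiar from derandomization (Raghavan 1988). Completing a funded set follows Elkind et al. (2022) and Brill and Peters (2024).

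**Theorem 8.** *For every instance, funded set $W_0$ and distribution $\mu$, Algorithm 1 returns a JR committee $W\supseteq W_0$ with*
$$\sum_{c\in C}\mu_c\,\varphi(u_c(W))\le1 .$$

The proof counts the money left at the end in two ways. Interest is paid at a total rate equal to the $\mu$-average of what the candidates' supporters hold, and this is at most $1$. So if the last seat is filled at time $T$, at most $T$ is left. On the other hand, a deficit close to $1$ can survive until time $T$ only if the voters concerned have low rates. Voters with low rates are shared by little candidate weight, so there must be many of them, and they hold a lot of money. The function $\varphi$ comes out of this calculation.

Algorithm 1 uses real numbers. A discrete version runs in polynomial time and leaves a small margin, which we need in Section 5. Throughout, let $\gamma=1/(48mn^3)$.

**Theorem 9.** *Given an instance, a funded set $W_0$ and a rational distribution $\mu$, one can compute in polynomial time a JR committee $W\supseteq W_0$ with $\sum_c\mu_c\varphi(u_c(W))\le1-\gamma$.*

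## 5 Satisfiability and approximation

Since the weights $\mu$ are arbitrary, a minimax argument gives one lottery that serves all groups. Cheng et al. (2020) use minimax in the same way for stable lotteries.

**Theorem 10.** *Given an instance and a funded set $W_0$, one can compute in polynomial time a lottery over JR committees containing $W_0$ such that $\mathbb E[\varphi(u_c(W))]\le1$ for every candidate $c$. In particular, every instance has a polynomial-time computable lottery over EJR+ committees that satisfies ex-ante IJR.*

Under this lottery, each candidate has at most $n/(ek)$ uncovered supporters in expectation. A cohesive group of size $\lambda n/k$ therefore has expected coverage at least $1-1/(e\lambda)$.

When a lottery is undesirable, we average over the groups.

**Theorem 11.** *Every instance has a committee that satisfies IJR and EJR+. A randomized algorithm returns an EJR+ committee that satisfies IJR with probability at least $1-\theta$, in time polynomial in $n$, $m$ and $\log(1/\theta)$.*

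*For any explicitly listed rational distribution over cohesive groups $S$, an EJR+ committee for which $\mathrm{cov}_W(S)$ is inclusive can be computed in deterministic polynomial time.*

In their experiments, Chingoma et al. use a *simplified* CNASH rule, whose product ranges only over the cohesive supporter sets $N_c$. We normalize it in the same way as CNASH.

**Corollary 12.** *The normalized CNASH score has a randomized polynomial-time $2^{-\ln2}$-approximation, and the simplified score has a deterministic one. Both algorithms return EJR+ committees. Moreover, every CNASH-optimal committee has geometric mean coverage at least $2^{-\ln2}$ over the cohesive groups.*

The bound $1-1/e$ on expected coverage, taken alone, has a simpler explanation. Let $p$ be the distribution on $C$ that maximizes the product of $p(A(i))$ over non-empty ballots (see Aziz, Bogomolnaia and Moulin 2020). Its optimality conditions give $\sum_{i\in N_c}1/p(A(i))\le n$. Since $(1-x)^k\le1/(ekx)$, drawing $k$ candidates independently from $p$ gives $\mathbb E[u_c]\le1/e$. However, independent draws may leave a group almost uncovered with constant probability. The geometric and harmonic bounds require the control of the lower tail that Theorem 8 provides.

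## 6 Optimality and hardness

For $p\ne0$, the *$p$-mean* of $Z$ is $(\mathbb E[Z^p])^{1/p}$. The case $p=-1$ is the harmonic mean. The following bounds apply to all committees, whether or not they are proportional or efficiently computable.

**Theorem 13.** *Let $k\ge2$.*

1. *There is an instance in which every committee has average coverage at most $1-(1-1/k)^k+1/k$ over the cohesive groups. This tends to $1-1/e$.*
2. *There is an instance with $k+1$ cohesive groups in which every committee gives one group coverage $1/k$. The harmonic mean coverage is $(k+1)/(2k)$, and for each fixed $p<-1$ the $p$-mean tends to $0$ as $k\to\infty$.*

*In these instances, every lottery has a cohesive group whose coverage obeys the same upper bound on the respective mean.*

Part 2 also shows why averaging is needed: no single committee can guarantee a constant fraction to every group.

One might hope for better coverage in instances where full coverage is possible. This is computationally infeasible.

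**Theorem 14.** *For every $\varepsilon>0$, it is NP-hard to distinguish instances in which SSJR is satisfiable from instances in which every committee has average coverage at most $1-1/e+\varepsilon$ over the cohesive groups. This holds even if all supporter sets are distinct and have size exactly $n/k$.*

*Consequently, unless P = NP, no polynomial-time algorithm is $(1-1/e+\varepsilon)$-approximate for average coverage or for the normalized (simplified) CNASH score. Unless NP = RP, no randomized one is.*

## 7 Conclusions

JR can be strengthened towards diversity in every election without giving up EJR+. The resulting guarantees are optimal for arithmetic and harmonic mean coverage, and they place the approximability of normalized CNASH between $0.6185$ and $0.6322$. We conjecture that the exact threshold is $1-1/e$. It also remains open whether an IJR committee can be found in deterministic polynomial time, and whether similar lotteries can give many members of every $\ell$-cohesive group $\ell$ representatives.

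## A Supplementary material to Section 3

**Proof of Proposition 6.** We show that for $0\le u<1$,
$$e\,u\le\varphi(u),\qquad \ln\frac1{1-u}\le(\ln2)^2\,\varphi(u),\qquad\frac u{1-u}\le\varphi(u).\tag{2}$$

The first inequality follows from $u\ln(1/u)\le1/e$. The third follows from $1/(1-u)\le e$ when $u\le1/e$, and from $\ln(1/u)\le(1-u)/u$ otherwise.

For the second, let $g(u)=\ln u\cdot\ln(1-u)$ on $(0,1)$. Then $g'(u)=h(u)-h(1-u)$, where
$$h(u)=\frac{-\ln u}{1-u}=\sum_{j\ge0}\frac{(1-u)^j}{j+1}$$
is decreasing. Hence $g(u)\le g(1/2)=(\ln2)^2$, which is the claim for $u\ge1/e$. On $[0,1/e]$ the left side of the inequality is convex and the right side is linear. It holds at both endpoints, so it holds throughout.

An inclusive $Z$ is positive almost surely. Substituting $u=1-Z$ in (2) and taking expectations gives items 1–3. Item 4 is Markov's inequality, since $Z\le\delta$ implies $\varphi(1-Z)\ge\varphi(1-\delta)=1/\ln\frac1{1-\delta}$. ∎

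**Proof of Proposition 7.** The implications follow from $\varphi(0)=0$ and $\varphi(1)=\infty$.

For the example, take $n=k^2$ voters: a voter $z$, blocks $P_1,\dots,P_k$ of size $k-1$, a block $R$ of size $k-3$, and two voters with empty ballots. Fix $v_j\in P_j$ for each $j$. Candidate $a_j$ is approved by $P_j\cup\{z\}$. For $j<l$, candidate $d_{jl}$ is approved by $R\cup\{z,v_j,v_l\}$. All supporter sets have size $k=n/k$, so they are exactly the cohesive groups.

Let $W=\{a_1,\dots,a_k\}$. Any other committee omits some $a_j$. It thereby loses the $k-2$ voters of $P_j\setminus\{v_j\}$ and gains at most the $k-3$ voters of $R$. So $W$ is the unique CC-optimal committee. It satisfies JR, and it satisfies EJR+ because no candidate has $2n/k$ supporters. Its average coverage is
$$\frac{k+\binom k2\cdot\frac3k}{k+\binom k2}=\frac{5k-3}{k(k+1)}<\frac5k.\qquad∎$$

## B Supplementary material to Section 4

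**Lemma 15.** *Let $V\subseteq N$ and $u=\frac kn|V|$. Suppose the numbers $y_i>0$, $i\in V$, satisfy $\sum_{i\in V}\frac kn e^{y_i}\le1$. Then*
$$\sum_{i\in V}\frac kn\cdot\frac{e^{y_i}}{y_i}\ge\varphi(u).$$

**Proof.** The case $V=\emptyset$ is trivial. Otherwise, let $y$ be the average of the $y_i$. The functions $e^s$ and $e^s/s=1/s+\sum_{j\ge1}s^{j-1}/j!$ are convex for $s>0$. By Jensen's inequality, $ue^y\le1$, and the sum in the claim is at least $ue^y/y$.

Since $e^y/y\ge e$, this settles the case $u\le1/e$. If $u>1/e$, then $0<y\le\ln(1/u)<1$. The function $e^s/s$ decreases on $(0,1]$, so
$$\frac{ue^y}{y}\ge\frac{u\cdot(1/u)}{\ln(1/u)}=\varphi(u).\qquad∎$$

**Proof of Theorem 8.** Filling seats cannot increase a deficit, so we consider $W$ at the end of step 2. During the run, write
$$B_c=\sum_{i\in N_c\cap U(W)}b_i(t),\qquad Q=\sum_{i\in U(W)}b_i(t).$$
Note that $u_c(W)\le B_c$ at all times.

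Suppose the loop ends with $|W|<k$. Then $B_c<1$ for all $c$, so JR holds. No uncovered voter has a positive rate, since she would eventually afford a candidate alone. Hence $u_c(W)=0$ whenever $\mu_c>0$, and the claim follows.

Now suppose that $|W|$ reaches $k$ at time $T$. Initially $Q+|W|\le k$, because $W_0$ is funded. A purchase raises $|W|$ by $1$ and lowers $Q$ by at least $1$. Between purchases all $B_c$ are below $1$, so
$$\frac{dQ}{dt}=\sum_{i\in U(W)}x_i\,b_i(t)=\sum_c\mu_cB_c\le1 .$$
Therefore the final value of $Q$ satisfies
$$Q\le T.\tag{3}$$

If $T=0$, then every voter is covered and we are done. Let $T>0$. After the purchases at time $0$ no candidate was affordable, so all deficits are below $1$ and JR holds. Balances are continuous in time and purchases only lower $B_c$. Hence $B_c\le1$ for all $c$ at the end.

For each $c$ with $\mu_c>0$, apply Lemma 15 to $V=N_c\cap U(W)$ with $y_i=Tx_i>0$. This gives
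$$
\sum_c\mu_c\,\varphi(u_c(W))\le\sum_{c:\,\mu_c>0}\mu_c\sum_{i\in N_c\cap U(W)}\frac{b_i(T)}{Tx_i}
=\frac1T\sum_{i\in U(W):\,x_i>0}b_i(T)\le\frac QT .
$$
The equality uses $x_i=\sum_{c\in A(i)}\mu_c$. By (3), the right side is at most $1$. ∎

**Proof of Theorem 9.** Set
$$\eta=\frac{\gamma}{2n},\qquad\nu_c=(1-\gamma)\mu_c+\frac\gamma m,\qquad x_i=\sum_{c\in A(i)}\nu_c\le1 .$$
Start from $W_0$. In round $t=0,1,2,\dots$, each uncovered voter holds $b_i(t)=\frac kn(1+\eta x_i)^t$. Within a round, as long as $|W|<k$ and the uncovered supporters of some candidate hold at least $1$, elect one such candidate. Stop after the first round $T$ at whose end either $|W|=k$ or all voters with non-empty ballots are covered. Then fill the remaining seats.

*Running time.* By Bernoulli's inequality, $b_i(t)\ge1$ once $t\eta x_i\ge n$. Every non-empty ballot has $x_i\ge\gamma/m$, so $T\le mn/(\eta\gamma)$. Thus there are polynomially many rounds, and all numbers are rationals of polynomial length.

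*Accounting.* If all voters with non-empty ballots are covered, all deficits are zero. So assume that $|W|=k$ at the end of round $T$. Let $B_c(t)$ and $Q(t)$ be the quantities from the previous proof at the end of round $t$, and put $\beta_t=\sum_c\nu_cB_c(t)$. The interest paid between rounds $t$ and $t+1$ is $\eta\beta_t$. As in (3),
$$Q(T)\le\eta\sum_{t<T}\beta_t.\tag{4}$$
If $T=0$, every voter is covered, so assume $T\ge1$. For $t<T$ we have $B_c(t)<1$ for all $c$. In particular, JR holds and $\beta_t<1$.

Each $B_c(0)$ is a multiple of $1/n$, so $B_c(0)\le1-1/n\le e^{-1/n}$. Throughout round $t\ge1$, the uncovered supporters of any candidate therefore hold at most $e^{\eta t-1/n}$. Since a purchase occurs in round $T$,
$$T\ge\frac1{n\eta}=\frac2\gamma.\tag{5}$$

*The margin.* We claim that
$$\sum_{t<T}(1-\beta_t)\ge3\gamma T.\tag{6}$$

Suppose first that $\eta T\le2mn$. The first $1/(2n\eta)=1/\gamma$ rounds precede round $T$, and in each of them $\beta_t\le e^{-1/(2n)}\le1-1/(4n)$. The sum in (6) is then at least
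$$\frac1{8n^2\eta}\ge\frac T{16mn^3}=3\gamma T.$$

Suppose instead that $\eta T>2mn$. Choose $c$ with $\nu_c\ge1/m$. From round $mn/\eta$ on, any uncovered supporter of $c$ would hold at least $1$. Hence $B_c(t)=0$, and so $\beta_t\le1-1/m$, for $mn/\eta\le t<T$. These are at least $T/2$ rounds, so the sum is at least $T/(2m)\ge3\gamma T$. This proves (6).

*Conclusion.* By (4) and (6), $Q(T)\le(1-3\gamma)\eta T$. Let $y_i=(T-1)\ln(1+\eta x_i)$. By (5) and $\ln(1+s)\ge s(1-s)$,
$$y_i\ge(1-\gamma/2)(1-\eta)\,\eta Tx_i\ge(1-\gamma)\,\eta Tx_i .$$
For the final $W$ and every $c$, we have $\sum_{i\in N_c\cap U(W)}\frac kne^{y_i}\le B_c(T-1)<1$. Lemma 15 gives
$$
\sum_c\nu_c\varphi(u_c(W))\le\sum_{i\in U(W):\,x_i>0}\frac{x_i\,b_i(T-1)}{y_i}\le\frac{Q(T)}{(1-\gamma)\eta T}\le\frac{1-3\gamma}{1-\gamma}.
$$
The theorem follows from $\mu_c\le\nu_c/(1-\gamma)$ and $1-3\gamma\le(1-\gamma)^3$. ∎

## C Supplementary material to Section 5

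The deficits of a JR committee are multiples of $1/n$ below $1$. Since $\varphi(u)\le1/(1-u)$, every JR committee satisfies
$$\varphi(u_c(W))\le n\qquad\text{for all }c.\tag{7}$$

**Proof of Theorem 10.** We use the ellipsoid method in the manner of Carr and Vempala (2002). Given a separation oracle, it decides in oracle-polynomial time whether a polytope is empty, provided each defining inequality is rational and has polynomial length (Grötschel, Lovász and Schrijver 1988).

For each $u\in\{0,1/n,\dots,1-1/n\}$, compute a rational number $\hat\varphi(u)\in[\varphi(u),\varphi(u)+\gamma/2]$ of polynomial length. Let $P$ be the set of distributions $\mu$ on $C$ such that
$$\sum_c\mu_c\,\hat\varphi(u_c(W))\ge1\qquad\text{for all JR committees }W\supseteq W_0 .$$
For every rational distribution $\mu$, Theorem 9 finds a violated inequality. Together with the simplex constraints, it is a separation oracle for $P$ that rejects every point. The ellipsoid method therefore reports that $P$ is empty, after generating a polynomial-size family $\mathcal W$ of committees.

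The same run is valid for the polytope defined using only the committees in $\mathcal W$, so that polytope is empty too. Thus
$$\max_\mu\min_{W\in\mathcal W}\sum_c\mu_c\,\hat\varphi(u_c(W))<1 .$$
By the minimax theorem, some lottery over $\mathcal W$ has $\mathbb E[\hat\varphi(u_c(W))]<1$ for every $c$. A linear program of polynomial size finds it.

Since $\varphi\le\hat\varphi$, the first claim follows. Ex-ante IJR follows from (1). For EJR+, let $W_0$ be the output of the Method of Equal Shares. ∎

**Proof of Theorem 11.** Let $W_0$ be the output of the Method of Equal Shares. Order the candidates, and for a cohesive group $S$ let $c(S)$ be the first candidate $c$ with $S\subseteq N_c$. Given any distribution of $S$, let $\mu$ be the distribution of $c(S)$. By (1),
$$\mathbb E_S\big[\varphi(1-\mathrm{cov}_W(S))\big]\le\sum_c\mu_c\,\varphi(u_c(W)).$$
Theorem 9 now gives the existence claim and the claim for explicitly listed distributions.

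For the uniform distribution on $\mathrm{Coh}$, we estimate $\mu$ by the method of Karp, Luby and Madras (1989). Choose $c$ with probability proportional to $\sum_{j\ge n/k}\binom{|N_c|}{j}$. Choose $S$ uniformly among the subsets of $N_c$ of size at least $n/k$, and accept if $c=c(S)$. All pairs $(c,S)$ are equally likely. Each cohesive group occurs in at most $m$ pairs, of which exactly one is accepted. So a trial is accepted with probability at least $1/m$, and the accepted candidate has distribution $\mu$.

By Hoeffding's inequality, a number of trials polynomial in $n$, $m$ and $\log(1/\theta)$ gives an empirical distribution $\hat\mu$ such that, with probability at least $1-\theta$, we have $|\hat\mu_c-\mu_c|\le\gamma/(mn)$ for all $c$. Apply Theorem 9 to $\hat\mu$. The output contains $W_0$, so it satisfies EJR+. If the estimate is accurate, then (7) gives
$$\sum_c\mu_c\,\varphi(u_c(W))\le1-\gamma+m\cdot\frac{\gamma}{mn}\cdot n=1.\qquad∎$$

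**Proof of Corollary 12.** Let $W$ satisfy IJR and let $W^*$ be CNASH-optimal. By Proposition 6,
$$
\mathrm{NASH}(W)^{1/|\mathrm{Coh}|}\ge2^{-\ln2}\Big(\prod_{S\in\mathrm{Coh}}|S|\Big)^{1/|\mathrm{Coh}|}\ge2^{-\ln2}\,\mathrm{NASH}(W^*)^{1/|\mathrm{Coh}|}.
$$
Theorem 11 finds such a $W$. The first inequality also holds for $W^*$, because its score is at least that of $W$. For the simplified rule, apply the last part of Theorem 11 to the uniform distribution on the cohesive supporter sets. ∎

## D Supplementary material to Section 6

**Proof of Theorem 13.**

1. Let $m=k^2$ and $N=\{1,\dots,k\}^m$. A voter approves candidate $j$ if her $j$-th coordinate is $1$. The supporter sets have size $n/k$, so they are exactly the cohesive groups. The coordinates of a uniformly random voter are independent. Hence every committee gives coverage $1-(1-1/k)^k$ to the group of each unelected candidate. The elected candidates account for a $1/k$ fraction of the groups, which gives the bound.

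2. Take one voter $z$ and disjoint blocks $P_1,\dots,P_{k+1}$ of size $k-1$, so that $n=k^2$. Candidate $j$ is approved by $P_j\cup\{z\}$. These $k+1$ sets are the cohesive groups. Every committee omits exactly one candidate, whose group has coverage $1/k$, and fully covers the other groups. The average of $\mathrm{cov}_W(S)^p$ is therefore
$$\frac{k+k^{-p}}{k+1}.$$
This equals $2k/(k+1)$ for $p=-1$ and tends to infinity for $p<-1$.

For a lottery, take expectations of these averages over groups. In part 1, some group has $\mathbb E[\mathrm{cov}_W(S)]$ at most the average. In part 2, some group has $\mathbb E[\mathrm{cov}_W(S)^p]$ at least the average, and $p$ is negative. ∎

**Proof of Theorem 14.** We use the following form of the hardness of maximum coverage, given by the construction of Feige (1998, proof of Theorem 5.3). Fix $\delta\in(0,1/e)$. The input is a number $k$, a universe $X$ of size $ks$, and a family $\mathcal F$ of $M$ distinct subsets of $X$, each of size $s$. It is NP-hard to distinguish two cases:

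- **Yes:** some $k$ sets of $\mathcal F$ partition $X$.
- **No:** any $k$ or fewer sets of $\mathcal F$ cover at most $(1-1/e+\delta)|X|$ elements.

We may assume $k\ge2$ and $\varepsilon<1/e$, and we take $\delta=\varepsilon/2$.

*Weights.* By linear programming, look for a distribution $p$ on $\mathcal F$ with $\sum_{F\ni x}p_F=1/k$ for every $x\in X$. In the Yes case, the uniform distribution on the partition is a solution. So if there is no solution, we answer No.

*The election.* Let $L=\lceil(M+k+1)/\delta\rceil$ and $N=X\times\{1,\dots,L\}$, with committee size $k$. For each $F\in\mathcal F$, fix $a_F\in F$ and $b_F\in X\setminus F$. Create $\lfloor Lp_F\rfloor+1$ candidates *of type $F$*:

- one approved by $F\times\{1,\dots,L\}$;
- for each $j=1,\dots,\lfloor Lp_F\rfloor$, one approved by the same voters, except that $(a_F,j)$ is replaced by $(b_F,j)$.

There are between $L$ and $L+M$ candidates. Since $L\ge3$, a supporter set determines its type, as the set of elements that have more than half of their copies in it. It then also determines $j$. So the supporter sets are distinct. They all have size $sL=n/k$, and are therefore exactly the cohesive groups.

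*Yes case.* The unmodified candidates of the partition cover all voters, so SSJR is satisfiable.

*No case.* Let $W$ be a committee, and let $Y\subseteq X$ be the union of the types of its members. Then $W$ covers at most $k$ voters outside $Y\times\{1,\dots,L\}$. A group of type $F$ thus has at most $L|F\cap Y|+k+1$ covered members. The average coverage is at most
$$
\sum_{F\in\mathcal F}\frac{Lp_F+1}{L}\cdot\frac{|F\cap Y|}{s}+\frac{k+1}{L}
\;\le\;\frac{|Y|}{ks}+\frac{M+k+1}{L}\;\le\;1-\frac1e+\varepsilon .
$$

*Approximation.* In these instances CNASH and simplified CNASH coincide, and the normalized score is $n/k$ times the geometric mean coverage. The geometric mean is at most the arithmetic mean, and in the Yes case both have optimum $1$. On a Yes instance, a $(1-1/e+\varepsilon)$-approximation for any of these objectives therefore has average coverage at least $1-1/e+\varepsilon$. This average is computable in polynomial time here, so such an algorithm decides the gap problem with parameter $\varepsilon/2$. A randomized algorithm decides it with one-sided error. ∎
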